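# Robust Schwarz smoothing can require wide blocks: the optimal convex block for constant-coefficient stencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krzysik, Southworth and Philip found that overlapping Schwarz smoothers for grid-aligned diffusion with anisotropy ratio $\epsilon$ need blocks of length of order $\epsilon^{-1/2}$, and recommended line smoothing instead. We determine how far these conclusions extend. We consider any constant-coefficient operator $A=G^*G$, scalar or system, on a large periodic grid, whose symbol $\widetilde A$ is invertible at high frequencies. Smoothers use exact block solves and a bounded number of updates per unknown, and smoothing is measured in the energy norm.

Up to a constant dilation, there is a smallest symmetric convex block that smooths. It is the convex hull of a unit cube and the vectors $\pm\nabla\log\det\widetilde A(\omega)$ over high frequencies $\omega$. The constants depend only on the dimension, the stencil width and the number of unknowns per node. For $A=G_0^*G_0+\epsilon G_1^*G_1$, the diameter of this block has order $\epsilon^{-\alpha}$ for a rational $\alpha\in[0,1/2]$, and every such $\alpha$ occurs.

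Finally, consider the symmetric scheme of Günter et al. at a fixed angle that is not a multiple of $\pi/4$. Even when blocks of arbitrary shape and size are allowed, robustness forces some block to fill a fixed fraction of an $\epsilon^{-1/2}\times\epsilon^{-1/2}$ square. Line smoothing therefore fails for this scheme, whichever directions are used.

## 1 Introduction

Our starting point is the rotated anisotropic diffusion equation

$$
-\nabla\cdot\big(bb^\top+\epsilon\, b_\perp b_\perp^\top\big)\nabla u=F,\qquad b=(\cos\theta,\sin\theta),\quad b_\perp=(-\sin\theta,\cos\theta),\tag{1}
$$

with $\epsilon\in(0,1]$. It models heat conduction in a magnetized plasma, where $\epsilon$ is tiny and $b$ need not follow the grid. A multigrid method with full coarsening relies on its smoother to damp all high-frequency error. This is difficult for (1), because some high-frequency modes can have very little energy.

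Overlapping block smoothers overcome a similar difficulty in augmented Lagrangian methods for incompressible flow [3]. Krzysik, Southworth and Philip [8] asked whether they do so for (1). Using local Fourier analysis (LFA) as developed in [11], they obtained the smoothing factor

$$
\mu=1-\ell(\ell+1)\epsilon+O(\epsilon^2)\tag{2}
$$

for finite differences with $\theta=0$ and maximally overlapping $\ell\times1$ blocks. They also obtained a similar lower bound for bilinear elements, and treated rotated problems numerically. They concluded that $\ell$ must grow like $\epsilon^{-1/2}$ and advised using global line or plane smoothers.

Several established ideas bear on the choice of blocks. Brandt's $h$-ellipticity, defined for systems through the determinant of the symbol, indicates when point smoothing is possible, and his block relaxation rule groups strongly coupled unknowns [2, 18]. For nearly singular problems, the key requirement is that the kernel of the dominant term split over the blocks [10, 16]. Rank tests and failure rates for a given family of blocks appear in [1]. Finding blocks that meet the requirement can be difficult even on uniform meshes [4]. For (1) with linear elements, Yu, Xu and Zikatanov [19] proved uniform two-level convergence at every angle using thin strips parallel to $b$. We know of no published result that determines the necessary size and shape of a block from an arbitrary stencil.

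We prove such a result for constant-coefficient operators $A=G^*G$ on periodic grids, with bounded work per unknown. Our findings are the following.

1. One explicit convex body $\Gamma$, computed from the determinant of the symbol, is the smallest symmetric convex block that smooths, up to a constant dilation (Theorems 1 and 2, Corollary 3).
2. The exponent $1/2$ of [8] is the largest possible for any family $G_0^*G_0+\epsilon G_1^*G_1$. Blocks of fixed size suffice exactly when the symbol of $G_0$ has constant rank at high frequencies (Theorem 4).
3. For a family of nine-point discretizations of (1), $\Gamma$ is comparable to an explicit rectangle, uniformly in $\epsilon$ and $\theta$. It is thin for the two discretizations in [8], but widens as numerical cross-diffusion is reduced (Theorem 5).
4. For that family, at a fixed angle other than $0,\pi/4,\pi/2$, nonconvex or global blocks cannot avoid this growth in area (Theorem 6). In particular, line smoothing is not robust for the scheme of Günter et al. [6], which was designed for magnetized plasmas.

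The proofs draw on several classical ideas. The energy that a block removes from a plane wave is, up to normalization, a reciprocal Christoffel function, and our test functions resemble those used for doubling weights [12]. Logarithmic derivatives are compared with the distance to complex zeros in [7, §11.1]. Minors reduce matrix problems to scalar ones in the matrix corona theorem [5]. The link between constant rank and local generators of a kernel is known for differential operators [14] and for flat bands in lattice models [15].

Section 2 fixes the setting. Section 3 treats general stencils, Section 4 treats (1), and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model problems

The grid is $\mathbb Z_n^d=(\mathbb Z/n\mathbb Z)^d$, with unit spacing and $q$ unknowns per node. We consider

$$
A=G^*G,\qquad (Gu)(x)=\sum_{k\in\mathcal I}G_k\,u(x+k),\qquad \mathcal I=\{0,\dots,r\}^d,
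$$

where $r\ge1$ and $G_k\in\mathbb C^{m\times q}$. Any operator assembled periodically from positive semidefinite element matrices has this Gram form; see [9] for its use in algebraic multigrid. The symbols are

$$
\widetilde G(\omega)=\sum_k G_ke^{ik\cdot\omega},\qquad \widetilde A=\widetilde G^*\widetilde G,\qquad D=\det\widetilde A .
$$

The set of high frequencies is

$$
H=\{\omega\in(\mathbb R/2\pi\mathbb Z)^d:\ \omega_j\in[\pi/2,3\pi/2]\text{ for some }j\}.
$$

We assume throughout that $D>0$ on $H$, but impose no quantitative lower bound. A *grid frequency* is an element of $(2\pi/n)\mathbb Z^d$.

For (1) we use the following family. On a grid cell, let $\overline\nabla u$ be the gradient of the bilinear interpolant at the cell center, and let $u_{xy}$ be the mixed difference. Set

$$
Gu=\big(b\cdot\overline\nabla u,\ \sqrt\epsilon\,b_\perp\cdot\overline\nabla u,\ \sqrt\sigma\,u_{xy}\big),\qquad \epsilon/12\le\sigma\le1,\quad\theta\in[0,\pi/2].\tag{3}
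$$

Write $s_j=\sin(\omega_j/2)$ and $c_j=\cos(\omega_j/2)$, and put

$$
f=b_1s_1c_2+b_2c_1s_2,\qquad g=s_1s_2 .
$$

The symbol of $A$ is then

$$
a(\omega)=4(1-\epsilon)f^2+4\epsilon(s_1^2c_2^2+c_1^2s_2^2)+16\sigma g^2.\tag{4}
$$

A real, centrally symmetric nine-point stencil has five free entries, and consistency with (1) imposes four conditions. Thus every such discretization has the symbol (4) for some real $\sigma$. Three cases are of particular interest.

- The bilinear finite elements (FE) of [8] have $\sigma=(1+\epsilon)/12$.
- The finite differences (FD) of [8] have $\sigma=\big(1+\epsilon-(1-\epsilon)\sin2\theta\big)/4$.
- The *symmetric scheme* has $\sigma=\epsilon/2$. It uses the differences of [6] for $(1-\epsilon)(b\cdot\nabla)^2$ and the five-point stencil for $\epsilon\Delta$.

The parameter $\sigma$ measures numerical diffusion across $b$, since

$$
a(tb_\perp)=\epsilon t^2\big(1+O(t^2)\big)+\tfrac14\sigma\sin^2(2\theta)\,t^4+O(t^6).\tag{5}
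$$

### 2.2 Overlapping multiplicative Schwarz methods

A *block* is a nonempty set $B$ of nodes, and its *halo* is $B^+=B-\mathcal I$. If $u$ is supported in $B$, then $Gu$ is supported in $B^+$. Let $P_B$ be the orthogonal projection onto $\{Gu:\operatorname{supp}u\subset B\}$.

We represent an error $e$ by $y=Ge$, so that $\|y\|$ is its energy norm. An exact solve on $B$ replaces $y$ by $(I-P_B)y$. A *sweep* over a finite sequence of blocks $B_1,B_2,\dots$ has the error propagator

$$
S=\cdots(I-P_{B_2})(I-P_{B_1})\quad\text{on }\operatorname{range}G .
$$

The overlap and ordering are arbitrary, and blocks may repeat. The sweep has *work at most* $\nu\ge1$ if $\sum_i|B_i|\le\nu n^d$. Thus $\nu$ bounds the average number of updates per unknown. It does not count the cost of the local solves.

### 2.3 The smoothing factor

Let $\Pi$ be the Fourier projection onto the grid frequencies in $H$. It commutes with $G$.

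**Definition 1 (Smoothing factor and robustness).** The smoothing factor of a sweep is $\mu=\|\Pi S\Pi\|$, with the norm taken on $\operatorname{range}G$. A family of sweeps is *robust* if there is one $\mu_0<1$ such that, for each value of the problem parameters, $\mu\le\mu_0$ for all sufficiently large $n$.

If $q=1$ and the Fourier modes are eigenvectors of $S$, then $\mu$ is the largest modulus of a high-frequency eigenvalue, as in LFA. Definition 1 also covers sweeps that have no symbol.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, positive constants $c,C$ depend only on $d,q,r$.

## 3 Block size and shape for general stencils

### 3.1 The smallest convex block

**Definition 2 (Smoothing body).** The smoothing body of $A$ is

$$
\Gamma=\operatorname{conv}\Big([-1,1]^d\ \cup\ \{\pm\nabla\log D(\omega):\omega\in H\}\Big).
$$

A derivative with respect to frequency has units of length, so $\Gamma$ is a set in physical space.

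We first bound the extent of the blocks in one direction $\eta\in\mathbb R^d$. A block $B$ has *half-width at most $w$ along $\eta$* if there is a function $\varphi:B^+\to[-w,w]$ with

$$
\varphi(x)-\varphi(x-k)=k\cdot\eta\qquad(x\in B,\ k\in\mathcal I).\tag{6}
$$

For example, suppose that the halo does not wrap around the torus and lies in the slab $|\eta\cdot(x-x_0)|\le w$. Then $\varphi(x)=\eta\cdot(x-x_0)$ satisfies (6). The definition also covers complete grid lines and planes perpendicular to $\eta$.

**Theorem 1 (Lower bound).** *Consider a sweep with work at most $\nu$ whose blocks all have half-width at most $w$ along $\eta$. For every grid frequency $\omega\in H$ with $\eta\cdot\nabla D(\omega)\ne0$,*

$$
\mu\ \ge\ 1-\frac{C\nu w^2}{|\eta\cdot\nabla\log D(\omega)|^2}.
$$

**Theorem 2 (Upper bound).** *Let $K=-K$ be a convex body containing $\Gamma$, and let $n$ be sufficiently large in terms of $K,q,r$. There are constants $C_1,C,c$ and a family of translates of $C_1K\cap\mathbb Z^d$, with work at most $C$, such that for every ordering*

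$$
\|Sy\|^2\le\|y\|^2-c\|\Pi y\|^2\qquad(y\in\operatorname{range}G).\tag{7}
$$

*In particular, $\mu\le\sqrt{1-c}$. Moreover, $j$ forward–backward sweeps have smoothing factor at most $1/(cj)$.*

**Corollary 3 (Optimal convex block).** *Let $K=-K$ be a convex body containing $[-1,1]^d$, and let $t$ be the least number with $\Gamma\subset tK$. Let $n$ be sufficiently large in terms of $K$ and the stencil. Every sweep with work at most $\nu$ whose blocks lie in translates of $K$ satisfies*

$$
\mu\ge1-C\nu/t^2 .
$$

*Hence $\mu\le\mu_0<1$ requires $K\supset c\sqrt{(1-\mu_0)/\nu}\;\Gamma$. Conversely, $K=C_1\Gamma$ attains any $\mu_0>0$ with work at most $C/\mu_0$.*

*Proof.* See Appendix A. ∎

The constants do not depend on the entries of the stencil, so these results are uniform in any number of physical parameters. For a system, neither the condition number of $\widetilde A$ nor its eigenvectors enter separately from $D$.

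For the grid-aligned FD problem, $D=4s_1^2+4\epsilon s_2^2$, and $|\partial_1\log D|\asymp\epsilon^{-1/2}$ near $\omega=(\sqrt\epsilon,\pi)$. For large $n$, Theorem 1 gives $\mu\ge1-C\nu\ell^2\epsilon$ for all blocks spanning at most $\ell$ columns. This has the form of (2), with no remainder term and no restriction on height or ordering.

Some dependence on $\nu$ is unavoidable, because sweeps can be repeated. With maximal overlap, $\nu$ grows with the block, and Corollary 3 does not identify the sharp block size in that regime.

**Remark 1 (Other updates).** The lower bounds in this paper also hold if a local solve uses only some of the unknowns in its block. They hold for additive Schwarz with a weight in $(0,2]$. For multiplicative sweeps with weights in $(0,\bar w]$, where $1\le\bar w<2$, they hold with $\nu$ replaced by $\nu\bar w/(2-\bar w)$. See the comment after Lemma A.1.

### 3.2 Nearly singular families

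Fix stencils $G_0,G_1$ and consider

$$
A(\epsilon)=G_0^*G_0+\epsilon\,G_1^*G_1,\qquad\epsilon\in(0,1].\tag{8}
$$

Let $\ell_*(\epsilon)$ be the radius of its smoothing body. By Corollary 3, applied to balls, $\ell_*$ is the order of the smallest block diameter that gives robust smoothing with bounded work.

**Theorem 4 (Possible growth rates).** *Suppose that the symbol of $A(1)$ is positive definite on $H$. With constants depending on $G_0,G_1$, the following hold.*

1. *There is a rational $\alpha\in[0,1/2]$ such that $\ell_*(\epsilon)\asymp\epsilon^{-\alpha}$.*
2. *We have $\alpha=0$ if and only if $\widetilde G_0$ has constant rank on $H$.*
3. *Every rational $\alpha\in[0,1/2]$ occurs for some family with $d=2$ and $q=1$.*

*Proof.* See Appendix A. ∎

Thus no family of the form (8) needs asymptotically longer blocks than the example in [8].

The theorem also separates anisotropic diffusion from the augmented Lagrangian term that motivated that work. For grad-div on a staggered grid, $\widetilde G_0$ is a row of difference symbols that never vanishes on $H$, so fixed blocks suffice. For grid-aligned FD diffusion, $\widetilde G_0=e^{i\omega_1}-1$ loses rank at $\omega_1=0$. Whenever the rank drops, blocks of fixed size fail even with maximal overlap, since their work is still bounded.

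## 4 Rotated anisotropic diffusion

### 4.1 Convex blocks

**Theorem 5 (Smoothing body of a nine-point scheme).** *For the discretization (3), set*

$$
L=(\epsilon+\sigma\sin^22\theta)^{-1/2},\qquad W=1+|\cos2\theta|\,\sigma^{-1/2},
$$

*and let $R=\{x:|x\cdot b|\le L,\ |x\cdot b_\perp|\le W\}$. Then $cR\subset\Gamma\subset CR$ with absolute constants.*

*Proof.* See Appendix B. ∎

For FD we have $\sigma\asymp\epsilon+\cos^22\theta$. Theorem 5 therefore gives the following block dimensions, up to constants.

| Scheme | Length along $b$ | Width across $b$ |
|---|---|---|
| FE | $(\epsilon+\sin^22\theta)^{-1/2}$ | $1$ |
| FD | $(\epsilon+\sin^24\theta)^{-1/2}$ | $1$ |
| Symmetric | $\epsilon^{-1/2}$ | $1+\lvert\cos2\theta\rvert\,\epsilon^{-1/2}$ |

The first two rows account for the pattern computed in [8]. Fixed blocks fail near $\theta=0$ and $\pi/2$ for both schemes, and near $\pi/4$ for FD alone. They also prove that, for these two schemes, blocks of length $O(\epsilon^{-1/2})$ with bounded width and bounded work suffice at every angle.

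More generally, the width is bounded exactly when $\sigma\gtrsim\cos^22\theta$. Away from the diagonal direction, reducing the cross-diffusion in (5) forces the convex block to widen like $\sigma^{-1/2}$.

**Remark 2 (Three dimensions).** Standard elements can also require wide blocks. Take trilinear elements with the tensor $(1-\epsilon)bb^\top+\epsilon I$, where $b=(\cos\theta,\sin\theta,0)$ and $\theta\in(0,\pi/2)$ is fixed. On $\omega_3=\pi$ the symbol is

$$
\tfrac13a(\omega_1,\omega_2)+\tfrac49\epsilon(2+\cos\omega_1)(2+\cos\omega_2),
$$

where $a$ is the FE symbol. By (5), this is comparable to $\epsilon+t^4$ at $(tb_\perp,\pi)$ for small $t$. It doubles over a distance $O(\epsilon^{1/4})$, so its logarithmic derivative is at least $c_\theta\epsilon^{-1/4}$ somewhere. For small $\epsilon$ and large $n$, Theorem 1 gives $\mu\ge1-C_\theta\nu w^2\epsilon^{1/2}$ for blocks of half-width $w$ along $(b_\perp,0)$, however far they extend along $b$.

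### 4.2 Blocks of arbitrary shape

Corollary 3 concerns a single convex shape. One might hope to do better by alternating between lines in several directions, or by using curved or branched blocks. At a fixed non-aligned angle, this cannot reduce the order of the required area.

**Theorem 6 (Arbitrary blocks).** *Fix $\theta\in(0,\pi/2)$ with $\theta\ne\pi/4$. Consider (3), with $n$ sufficiently large in terms of $\theta$ and $\sigma$. Take any sweep with work at most $\nu$. Let $N$ be the largest number of nodes that one of its blocks has in an axis-parallel square of side $\sigma^{-1/2}$. Then*

$$
\mu\ge1-C_\theta\,\nu\,(\sigma N)^{2/5}.
$$

*Proof.* See Appendix B. ∎

Robustness with bounded work thus requires $N\gtrsim1/\sigma$. This order is sharp, since Theorems 2 and 5 provide robust blocks with $O_\theta(1/\sigma)$ nodes in total. We do not claim that the exponent $2/5$ is sharp.

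Call a block a *line* if it has $O(\rho)$ nodes in every square of side $\rho\ge1$. It may be curved and may cross the whole domain. For the symmetric scheme, any sweep over lines has $N=O(\epsilon^{-1/2})$, and hence

$$
\mu\ge1-O(\nu\epsilon^{1/5}).
$$

No line smoother with bounded work is robust for this discretization at these angles.

## 5 Conclusions

For constant Gram stencils and bounded work per unknown, the logarithmic gradient of the symbol's determinant fixes the size and shape of the smallest symmetric convex smoothing block, up to a constant factor. The block length $\epsilon^{-1/2}$ found in [8] is the worst possible among families of the form (8). The success of thin blocks, however, depends on the discretization. For a standard scheme with little cross-diffusion, robust blocks at non-aligned angles must contain of order $1/\epsilon$ unknowns within a square of side $\epsilon^{-1/2}$.

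These results concern smoothing on periodic grids. They do not address boundaries, variable coefficients or the coarse-grid correction. The constants have not been optimized, and their dependence on $q$ would matter for high-order elements.

## Appendix A. Derivations for general stencils

Write $P_i=P_{B_i}$ and $\mathcal E(y)=\sum_i\|P_iy\|^2$. For $\omega\in H$, let $\mathcal R_\omega=\operatorname{range}\widetilde G(\omega)$, and let the $q$ columns of $Q$ be an orthonormal basis of it. Put $y_{\omega,v}(x)=e^{i\omega\cdot x}v$. If $\omega\in H$ is a grid frequency and $v\in\mathcal R_\omega$, then

$$
y_{\omega,v}\in\operatorname{range}G,\qquad \Pi y_{\omega,v}=y_{\omega,v},\qquad\|y_{\omega,v}\|^2=n^d|v|^2 .
$$

We use the transform $\widehat u(\xi)=\sum_xu(x)e^{-i\xi\cdot x}$ and the support function $h_K(\eta)=\max_{x\in K}\eta\cdot x$.

### A.1 Auxiliary results

**Lemma A.1 (One sweep).** *Let $y\in\operatorname{range}G$.*

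*(a) If $y=\Pi y\neq0$, then $\mu\ge1-2\mathcal E(y)/\|y\|^2$.*

*(b) If each halo meets at most $C_0$ halos of the sequence, itself included, then $\|Sy\|^2\le\|y\|^2-C_0^{-2}\mathcal E(y)$.*

*Proof.* The corrections are $z_i=P_i(y-\sum_{j<i}z_j)$. Put $z=\sum_iz_i=y-Sy$ and $X=\operatorname{Re}\langle z,y\rangle$. Each step is an orthogonal projection, so

$$
\sum_i\|z_i\|^2=\|y\|^2-\|Sy\|^2=2X-\|z\|^2\le2X.\tag{9}
$$

It follows that $X=\sum_i\operatorname{Re}\langle z_i,P_iy\rangle\le\sqrt{2X\mathcal E(y)}$, and so $X\le2\mathcal E(y)$. If $y=\Pi y$, then $\mu\|y\|^2\ge\operatorname{Re}\langle Sy,y\rangle=\|y\|^2-X$. This proves (a).

For (b), write $P_iy=\sum_{j\le i}P_iz_j$. A term vanishes unless $B_i^+$ meets $B_j^+$. Cauchy–Schwarz gives $\mathcal E(y)\le C_0^2\sum_j\|z_j\|^2$, and (9) completes the proof. ∎

With a relaxation weight $w_i$, step $i$ removes the energy $(2/w_i-1)\|z_i\|^2$. This multiplies the bound on $X$ by $\bar w/(2-\bar w)$. For additive Schwarz, $X$ equals the weight times $\mathcal E(y)$. Restricting a local space only decreases $\mathcal E(y)$. All our lower bounds use the sweep only through (a), so Remark 1 follows.

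We next use Turán's lemma in the form proved by Nazarov [13]. Let $p(t)=\sum_{j=1}^M\gamma_je^{\zeta_jt}$ with $\gamma_j,\zeta_j\in\mathbb C$. If $J$ is a real interval and $E\subset J$ has positive measure, then

$$
\sup_J|p|\le e^{|J|\max_j|\operatorname{Re}\zeta_j|}\,\big(C|J|/|E|\big)^{M-1}\sup_E|p|,\tag{10}
$$

with an absolute constant $C$.

**Lemma A.2 (Exponential sums).** *Let $p(t)=\sum_{j=1}^M\gamma_je^{i\lambda_jt}$ with real $\lambda_j$. The following hold with $C=C(M,q)$.*

*(a) If $E=[0,1]$ or $[-1,0]$, then $|p(t)|\le C(1+|t|)^{M-1}\sup_E|p|$ for all real $t$.*

*(b) If $p$ has no zero in the complex disc $|t|\le\rho$, and $\rho\max_j|\lambda_j|\le q$, then $|p'(0)/p(0)|\le C/\rho$.*

*Proof.* Part (a) is immediate from (10).

For (b), let $m_\rho=\max_{|t|\le\rho}|p|$. Applying (10) along each radius gives $m_\rho\le Cm_{\rho/2}$. The function $\phi=\log(m_\rho/|p|)$ is nonnegative and harmonic in the disc. It is at most $\log C$ at some point with $|t|\le\rho/2$, so Harnack's inequality gives $\phi(0)\le3\log C$. The gradient estimate for nonnegative harmonic functions now gives $|p'(0)/p(0)|=|\nabla\phi(0)|\le2\phi(0)/\rho$. ∎

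We apply this lemma to $p(t)=D(\omega+t\eta)$. This sum has at most $M=(2qr+1)^d$ terms, and its exponents satisfy $|\lambda_j|\le qr|\eta|_1$.

**Lemma A.3 (Reduction to the determinant).** *For $\omega\in H$ and $v\in\mathcal R_\omega$, there is a $\mathbb C^q$-valued trigonometric polynomial $\beta$, of degree at most $qr$ in each variable, such that*

$$
\widetilde G(\omega)\beta(\omega)=v,\qquad|\widetilde G(\xi)\beta(\xi)|^2\le\frac{D(\xi)}{D(\omega)}|v|^2\quad(\xi\in\mathbb R^d).
$$

*Proof.* Put $V(\xi)=Q^*\widetilde G(\xi)$ and

$$
\beta(\xi)=\frac{\operatorname{adj}V(\xi)\,Q^*v}{\det V(\omega)}.
$$

Since $\widetilde G(\omega)=QV(\omega)$, we have $|\det V(\omega)|^2=D(\omega)$ and $\widetilde G(\omega)\beta(\omega)=v$.

Where $V(\xi)$ is invertible, the matrix $X=\widetilde G(\xi)V(\xi)^{-1}$ satisfies $Q^*X=I$. All its singular values are therefore at least one, and

$$
\|X\|^2\le\det X^*X=D(\xi)/|\det V(\xi)|^2 .
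$$

Thus $\|\widetilde G(\xi)\operatorname{adj}V(\xi)\|^2\le D(\xi)$ on a dense set, and by continuity everywhere. ∎

### A.2 Main results

**Proof of Theorem 1.** We show that effective smoothing at $\omega$ keeps the complex zeros of $D$ away from $\omega$ in the direction $\eta$. Set

$$
\tau=\min_{v\in\mathcal R_\omega,\ |v|=1}n^{-d}\mathcal E(y_{\omega,v}),\qquad\nu^+=n^{-d}\sum_i|B_i^+|\le(r+1)^d\nu .
$$

Lemma A.1 gives $\mu\ge1-2\tau$, so we may assume $\tau>0$. Since $\|P_iy_{\omega,v}\|^2\le|B_i^+||v|^2$, we also have $\tau\le\nu^+$.

For each $i$, choose functions $u_{ij}$ supported in $B_i$ such that the $Gu_{ij}$ form an orthonormal basis of $\operatorname{range}P_i$. Let $\varphi_i$ be as in (6). For $t\in\mathbb C$, let $F(t)$ and $U(t)$ be the matrices whose columns, indexed by $(i,j)$, are respectively

$$
n^{-d/2}\sum_{x\in B_i^+}(Gu_{ij})(x)\,e^{-i\omega\cdot x-it\varphi_i(x)},\qquad n^{-d/2}\sum_{x\in B_i}u_{ij}(x)\,e^{-i\omega\cdot x-it\varphi_i(x)} .
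$$

Inserting the definition of $G$ and using (6) gives

$$
F(t)=\widetilde G(\omega+t\eta)\,U(t).\tag{11}
$$

In particular, the range of $F(0)$ lies in $\mathcal R_\omega$. Moreover, $|F(0)^*v|^2=n^{-d}\mathcal E(y_{\omega,v})$. Hence the range equals $\mathcal R_\omega$, and the smallest nonzero singular value of $F(0)$ is $\sqrt\tau$. Using the pseudoinverse, we obtain a matrix $Z$ with

$$
F(0)Z=Q,\qquad\|Z\|=\tau^{-1/2}.
$$

For a unit vector $v\in\mathbb C^m$ and $|t|w\le1$, Bessel's inequality on each block gives

$$
|(F(t)-F(0))^*v|^2\le n^{-d}\sum_i\sum_{x\in B_i^+}|e^{-it\varphi_i(x)}-1|^2\le4\nu^+|t|^2w^2 .
$$

Put $Y(t)=F(t)Z$ and $\rho=\sqrt{\tau/\nu^+}/(6w)$. For $|t|\le\rho$ we obtain $\|Y(t)-Q\|\le1/3$, and so

$$
\|Y(\bar t)^*Y(t)-I\|\le\tfrac23+\tfrac19<1 .
$$

By (11), the invertible matrix $Y(\bar t)^*Y(t)$ is a product of three $q\times q$ matrices:

$$
\big(U(\bar t)Z\big)^*\ \big[\widetilde G(\omega+\bar t\eta)^*\widetilde G(\omega+t\eta)\big]\ \big(U(t)Z\big).
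$$

The middle factor is the entire extension of $t\mapsto\widetilde A(\omega+t\eta)$. Thus $D(\omega+t\eta)$ has no zero for $|t|\le\rho$.

Condition (6) implies $r|\eta|_1\le2w$. The exponents of this sum therefore satisfy $\rho|\lambda_j|\le q/3$. Lemma A.2(b) gives $|\eta\cdot\nabla\log D(\omega)|\le C/\rho$, that is,

$$
\tau\le C\nu^+w^2/|\eta\cdot\nabla\log D(\omega)|^2 .\qquad∎
$$

**Proof of Theorem 2.** Since $K\supset\Gamma$, we have $h_K(\eta)\ge|\eta|_1$, and $h_K(\eta)\ge|\eta\cdot\nabla\log D|$ on $H$.

*Step 1: growth of the determinant.* Let $\omega\in H$ and $h_K(\eta)=1$. Some coordinate of $\omega$ lies in $[\pi/2,3\pi/2]$, and $|\eta|_\infty\le1$. One of the two segments $\omega\pm[0,1]\eta$ therefore lies in $H$. On that segment, $D\le eD(\omega)$. Lemma A.2(a) and the homogeneity of $h_K$ give

$$
D(\omega+\eta)\le C\big(1+h_K(\eta)\big)^{M-1}D(\omega)\qquad(\omega\in H,\ \eta\in\mathbb R^d).\tag{12}
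$$

*Step 2: a cutoff adapted to $K$.* By John's theorem, there is an ellipsoid $E$ with $K\subset E\subset\sqrt d\,K$. Write $E$ as the image of the unit ball under a symmetric positive definite matrix $T$, and put $\Delta=\det T$. Then $|\eta|\le h_K(\eta)\le|T\eta|$.

Fix a smooth function $\psi\ge0$ that is supported in $|x|\le3$ and equals one for $|x|\le2$. Define $\chi(x)=\psi(T^{-1}x)$ on $\mathbb Z^d$. The unit cubes centered at the lattice points of $2E$ cover $E$, so $\widehat\chi(0)\ge c\Delta$.

Let $\widehat\psi$ be the Fourier transform of $\psi$ on $\mathbb R^d$. Poisson summation gives

$$
\widehat\chi(\eta)=\Delta\sum_{k\in\mathbb Z^d}\widehat\psi\big(T(\eta+2\pi k)\big).
$$

The arguments of $\widehat\psi$ are $2\pi$-separated, and $\widehat\psi$ decays rapidly. Hence the sum of the moduli $|\widehat\psi(T(\eta+2\pi k))|$ is at most $C$, and

$$
|\widehat\chi(\eta)|^2\le C\Delta^2\sum_k\big|\widehat\psi\big(T(\eta+2\pi k)\big)\big| .
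$$

Periodicity of $D$ and (12) now yield

$$
\int_{[-\pi,\pi]^d}|\widehat\chi(\eta)|^2D(\omega+\eta)\,d\eta\le C\Delta^2\int_{\mathbb R^d}|\widehat\psi(T\eta)|\,D(\omega+\eta)\,d\eta\le C\Delta D(\omega).\tag{13}
$$

*Step 3: one block.* Let $\omega\in H$ be a grid frequency and $v\in\mathcal R_\omega$. Take $\beta$ from Lemma A.3, and define $u$ by $\widehat u(\xi)=\widehat\chi(\xi-\omega)\beta(\xi)$. Its support lies in

$$
B_0=C_2K\cap\mathbb Z^d,\qquad C_2=3\sqrt d+qr .
$$

For large $n$, this block and its halo embed in the torus. Parseval's identity and (13) give $\|Gu\|^2\le C\Delta|v|^2$. On the other hand, $\langle Gu,y_{\omega,v}\rangle=\widehat\chi(0)|v|^2$. Therefore

$$
\|P_{B_0}y_{\omega,v}\|^2\ge c\Delta|v|^2.\tag{14}
$$

*Step 4: bounded overlap.* The operator $\Psi=\sum_{x\in\mathbb Z_n^d}P_{x+B_0}$ is positive semidefinite and commutes with translations. It does not couple distinct frequencies, and $\langle\Psi y_{\omega,v},y_{\omega,v}\rangle=n^d\|P_{B_0}y_{\omega,v}\|^2$. Thus (14) implies

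$$
\langle\Psi y,y\rangle\ge c\Delta\|\Pi y\|^2\qquad(y\in\operatorname{range}G).
$$

Choose a maximal set of nodes $x_i$ such that no difference of two distinct ones lies in $K$ modulo $n$. Put $C_1=C_2+1$ and $B_i=x_i+(C_1K\cap\mathbb Z^d)$.

By maximality, each node $x$ lies in some $x_i+K$. Then $x+B_0\subset B_i$, so $P_{x+B_0}\le P_i$. Each index $i$ serves at most $|K\cap\mathbb Z^d|\le\operatorname{vol}(2K)\le C\Delta$ nodes. Hence $\Psi\le C\Delta\sum_iP_i$, and

$$
\mathcal E(y)\ge c\|\Pi y\|^2 .
$$

The sets $x_i+K/2$ are disjoint, and $B_i^+\subset x_i+(C_1+r)K$. Comparing volumes shows that each halo meets at most $(4C_1+4r+1)^d$ halos. This bounds the work, and Lemma A.1(b) proves (7).

Finally, a forward–backward sweep has propagator $\overline S=S^*S$. We have $0\le\overline S\le I$ and, by (7), $c\Pi\le I-\overline S$. Consequently

$$
\|\Pi\overline S^j\Pi\|=\|\overline S^{j/2}\Pi\overline S^{j/2}\|\le c^{-1}\max_{0\le x\le1}x^j(1-x)\le1/(cj).\qquad∎
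$$

**Proof of Corollary 3.** For $t\le1$, the lower bound is trivial with $C\ge1$. For $t>1$, choose $\eta\neq0$ with $h_\Gamma(\eta)=t\,h_K(\eta)$. This exceeds $|\eta|_1$, so it equals $|\eta\cdot\nabla\log D(\omega)|$ for some $\omega\in H$. By continuity, a grid frequency in $H$ attains at least half this value when $n$ is large. All blocks have half-width at most $(1+r)h_K(\eta)$ along $\eta$, so Theorem 1 applies. The converse is Theorem 2 with $K=\Gamma$. ∎

**Proof of Theorem 4.** *Statement 1.* Write $D_\epsilon$ for the determinant. In the variables $\cos\omega_j,\sin\omega_j,\epsilon$, the set $H$ is semialgebraic and $\nabla\log D_\epsilon$ is rational. By the Tarski–Seidenberg theorem, $\ell_*$ is a semialgebraic function of $\epsilon$.

A positive semialgebraic function is asymptotic to a constant times a rational power as $\epsilon\to0$ [7, Appendix A.2]. Since $\ell_*$ is continuous and at least one, $\ell_*\asymp\epsilon^{-\alpha}$ on $(0,1]$ for a rational $\alpha\ge0$.

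Stack $\widetilde G_0$ and $\sqrt\epsilon\,\widetilde G_1$ to form $\widetilde G$. Since $A(\epsilon)\ge\epsilon A(1)$, its pseudoinverse satisfies $\|\widetilde G^\dagger\|\lesssim\epsilon^{-1/2}$ on $H$. Thus

$$
|\partial_j\log D_\epsilon|=|2\operatorname{Re}\operatorname{tr}(\widetilde G^\dagger\partial_j\widetilde G)|\lesssim\epsilon^{-1/2},
$$

and $\alpha\le1/2$.

*Statement 2.* By the Cauchy–Binet formula, $D_\epsilon=\sum_j\epsilon^jp_j$ with nonnegative trigonometric polynomials $p_j$. Let $\kappa(\omega)=\dim\ker\widetilde G_0(\omega)$. Simultaneous diagonalization of the two quadratic forms shows that, for $\omega\in H$, the determinant $D_\epsilon(\omega)$ vanishes to order exactly $\kappa(\omega)$ at $\epsilon=0$.

If $\kappa$ is constant, then $p_j=0$ on $H$ for $j<\kappa$, and $\min_Hp_\kappa>0$. Thus $\epsilon^{-\kappa}D_\epsilon$ is bounded below and has a bounded gradient on $H$, uniformly in $\epsilon$. Hence $\alpha=0$.

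Conversely, suppose $\alpha=0$. Each point of $H$ is joined to $(\pi,\dots,\pi)$ by a segment in $H$ of bounded length. Integrating $\nabla\log D_\epsilon$ along these segments shows that $D_\epsilon(\omega)/D_\epsilon(\omega')$ is uniformly bounded for $\omega,\omega'\in H$. All orders of vanishing therefore agree.

*Statement 3.* The identity operator gives $\alpha=0$, and grid-aligned FD diffusion gives $\alpha=1/2$. For rational $0<\alpha<1/2$, choose integers $k>j\ge1/(2\alpha)$ with $\alpha=(k-j)/(2k)$. Consider the scalar symbol

$$
D_\epsilon=c_1^{2k}+c_1^{2j}c_2^2+\epsilon .
$$

It has the form (8), because $|c_l|=|1+e^{i\omega_l}|/2$. Its derivatives satisfy

$$
|\partial_1D_\epsilon|\lesssim|c_1|^{2k-1}+|c_1|^{2j-1}c_2^2\lesssim D_\epsilon^{1-1/(2j)},
$$

$$
|\partial_2D_\epsilon|=c_1^{2j}|c_2s_2|\le D_\epsilon^{j/(2k)}D_\epsilon^{1/2}=D_\epsilon^{1-\alpha}.
$$

Since $D_\epsilon\ge\epsilon$, these give $\ell_*\lesssim\epsilon^{-\alpha}$. For small $\epsilon$, the point with $c_1=\epsilon^{1/(2k)}$ and $c_2=\epsilon^\alpha$ lies in $H$. There $D_\epsilon=3\epsilon$ and $|\partial_2D_\epsilon|\asymp\epsilon^{1-\alpha}$, which gives the reverse bound. ∎

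## Appendix B. Derivations for nine-point schemes

Exchanging the coordinates replaces $\theta$ by $\pi/2-\theta$. We may therefore assume $\theta\in[0,\pi/4]$, so that $b_1\ge1/\sqrt2$ and $b_2\asymp\sin2\theta\asymp\theta$.

### B.1 Estimates for the symbol

We have $f^2\le s_1^2c_2^2+c_1^2s_2^2$. On $H$ we also have $s_1^2c_2^2+c_1^2s_2^2+g^2=1-c_1^2c_2^2\ge1/2$. Since $\sigma\ge\epsilon/12$, formula (4) gives

$$
a\ge4f^2+16\sigma g^2\ \text{ everywhere},\qquad a\asymp f^2+\sigma g^2+\epsilon\ \text{ on }H.\tag{15}
$$

Next, $\theta+|s_1|\lesssim|f|+|g|$ on $H$. There are two cases to check.

- If $|s_2|\ge1/\sqrt2$, then $|s_1|\lesssim|g|$ and $b_2|c_1|\lesssim|f|+|s_1|$. Now use $b_2\le b_2|c_1|+|s_1|$.
- If $|s_1|\ge1/\sqrt2$, then $|s_2|\lesssim|g|$ and $|c_2|\lesssim|f|+|s_2|$. Hence $1\lesssim|f|+|g|$.

Together with (15) and $\sigma\le1$, this yields

$$
a\gtrsim\epsilon+\sigma(\theta^2+s_1^2)\gtrsim L^{-2}\quad\text{on }H.\tag{16}
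$$

Finally, differentiation gives

$$
\begin{gathered}
\nabla a=8(1-\epsilon)f\nabla f+32\sigma g\nabla g+O(\epsilon),\\
2\nabla f=(b_1c_1c_2-b_2g,\ b_2c_1c_2-b_1g),\qquad2\nabla g=(c_1s_2,\ s_1c_2).
\end{gathered}\tag{17}
$$

### B.2 Proof of Theorem 5

*The inclusion $\Gamma\subset CR$.* By (15)–(17), $|\nabla\log a|\lesssim a^{-1/2}\lesssim L$ on $H$. Across $b$, (17) gives

$$
2b_\perp\cdot\nabla f=-g\cos2\theta,\qquad|b_\perp\cdot\nabla g|\lesssim\theta+|s_1| .
$$

Using (15) and (16) again, we obtain

$$
|b_\perp\cdot\nabla a|\lesssim|fg|\cos2\theta+\sigma|g|(\theta+|s_1|)+\epsilon\lesssim Wa .
$$

Since $L,W\gtrsim1$, the unit square also lies in $CR$. Thus $\Gamma\subset CR$.

*The inclusion $cR\subset\Gamma$.* It suffices to prove $\operatorname{area}\Gamma\gtrsim LW$. Indeed, after $R$ is rescaled to a unit square, $\Gamma$ then has bounded diameter and area bounded below. Its width is bounded below in every direction, and by symmetry and convexity it contains a fixed disc.

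Consider the line $\omega(t)=(-2\theta+t,\pi/2)$ in $H$. On it,

$$
f=\sin(t/2)/\sqrt2,\qquad g=\sin(t/2-\theta)/\sqrt2 .
$$

By (15), $a(\omega(0))\lesssim L^{-2}$ and $a(\omega(t))\ge2\sin^2(t/2)$. For large $L$, the symbol therefore doubles within a distance $O(1/L)$. By the mean value theorem, $\Gamma$ contains a vector of length $\gtrsim L$. It also contains the unit square, so $\operatorname{area}\Gamma\gtrsim L$. For bounded $L$ this is immediate. The claim follows whenever $W$ is below any fixed constant.

Now let $W$ exceed a sufficiently large constant. Then $\sigma$ is small, $\epsilon\le1/2$ and $L\ge1$. We also have $\sigma^{1/2}L\gtrsim1$. We evaluate (17) at two points of $H$.

At the point with $\omega_1=\pi$ and $c_2=\sigma^{1/2}$, $s_2>0$, we have $f=b_1\sigma^{1/2}$, $a\asymp\sigma$ and $2\nabla f=-s_2(b_2,b_1)$. Hence

$$
\nabla\log a=-\lambda_1(b_2,b_1)+O(1),\qquad\lambda_1\asymp\sigma^{-1/2}.
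$$

At $\omega(1/L)$, we have $f\asymp L^{-1}$, $\sigma g^2\lesssim L^{-2}$ and $a\asymp L^{-2}$. Also $2\sqrt2\,\nabla f=(1,\sin2\theta)+O(1/L)$. Hence

$$
\nabla\log a=\lambda_2(1,\sin2\theta)+O(\sigma^{1/2}L),\qquad\lambda_2\asymp L .
$$

The determinant of $(b_2,b_1)$ and $(1,\sin2\theta)$ is $-b_1\cos2\theta$. These two vectors of $\Gamma$ therefore span a parallelogram of area at least

$$
c\,\sigma^{-1/2}L\cos2\theta-CL=c(W-1)L-CL\gtrsim LW .\qquad∎
$$

### B.3 Proof of Theorem 6

Constants here may depend on $\theta\in(0,\pi/4)$. We regard the equation $b\cdot\overline\nabla u=0$ as an evolution in $x_1$. This evolution is dispersive, which limits how many low-energy functions a thin set can support. For a symbol $p$, let $\operatorname{Op}(p)$ denote the Fourier multiplier on $\mathbb Z_n^2$.

*Step 1: the dispersion relation.* Define smooth functions $\varrho(\omega_2)\ge b_2$ and $\gamma(\omega_2)$, with $\gamma(0)=0$, by

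$$
b_1c_2-ib_2s_2=\varrho\,e^{i\gamma/2}.
$$

Then $e^{i\gamma}$ is $2\pi$-periodic, and

$$
f=\varrho\sin\frac{\omega_1-\gamma}{2},\qquad\gamma'=-\frac{\sin2\theta}{1+\cos2\theta\cos\omega_2},\qquad|\gamma''|\asymp|\sin\omega_2| .
$$

For an integer $J$ with $1\le J\le3\sigma^{-1/2}$, put

$$
p(\omega)=\frac{\sin\omega_2}{J}\sum_{j=J+1}^{2J}e^{ij(\omega_1-\gamma(\omega_2))}.
$$

Since $|e^{ijs}-1|\le j|e^{is}-1|$, (15) gives

$$
|\sin\omega_2-p(\omega)|\lesssim J|f|\lesssim J\,a(\omega)^{1/2}\quad\text{for all }\omega.\tag{18}
$$

*Step 2: the kernel of $p$.* On $\mathbb Z^2$, the convolution kernel $\check p(x)$ vanishes unless $x_1=-j$ with $J<j\le2J$. In that case

$$
\check p(x)=\frac1{2\pi J}\int_{-\pi}^{\pi}\sin t\;e^{i(x_2t-j\gamma(t))}\,dt .
$$

We use van der Corput's lemma [17, Ch. VIII, §1.2]. If a real phase satisfies $|\Phi''|\ge\lambda$ on an interval, then

$$
\Big|\int e^{i\Phi}\phi\Big|\le C\lambda^{-1/2}\Big(\sup|\phi|+\int|\phi'|\Big).
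$$

The set $2^{-l-1}\le|\sin t|\le2^{-l}$ consists of at most four intervals. It contributes $O(2^{-l}(j2^{-l})^{-1/2})$ to our integral. Summing over $l\ge0$ bounds the integral by $CJ^{-1/2}$.

If $|x_2|\ge4J\max|\gamma'|$, the derivative of the phase has modulus at least $|x_2|/2$, and its next two derivatives are $O(|x_2|)$. Two integrations by parts then bound the integral by $C|x_2|^{-2}$. There are no boundary terms, by periodicity. Combining the two estimates gives

$$
|\check p(x)|\lesssim J^{-3/2}(1+|x_2|/J)^{-2}\,\mathbf 1_{\{|x_1|\le2J\}}.\tag{19}
$$

For $n>4J$, periodization preserves (19), with distances measured on the torus.

For a block $B$ of the sweep, put $B'=B+\{-2,\dots,2\}^2$ and

$$
M_B=\mathbf 1_{B'}\operatorname{Op}(p)\mathbf 1_{B'}.
$$

We have $|B'|\le25|B|$, and every square of side $J$ contains $O(N)$ nodes of $B'$. Summing the square of (19) over such squares bounds the Frobenius norm:

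$$
\|M_B\|_F^2\lesssim|B|\,N\,J^{-3}.\tag{20}
$$

*Step 3: the effect of one block on a plane wave.* Let $\Sigma\subset H$ be the set of grid frequencies with

$$
\pi/2\le\omega_2\le2\pi/3,\qquad|\omega_1-\gamma(\omega_2)|\le\theta\sigma^{1/2}.
$$

For large $n$ we have $|\Sigma|\gtrsim\sigma^{1/2}n^2$. On this range of $\omega_2$,

$$
\gamma=-2\arctan\big(\tan\theta\tan(\omega_2/2)\big)\in[-2\pi/3,-2\theta].
$$

Hence $\omega_1\in(-\pi,-\theta]$ on $\Sigma$. It follows that $|g\sin\omega_2|\gtrsim1$ there, and (15) gives $a\lesssim\sigma$.

Let $u$ be supported in $B$, with $\|Gu\|=1$, and put $z=u_{xy}$. By (3), $\|z\|\le\sigma^{-1/2}$. Both $z$ and $z'=\operatorname{Op}(\sin\omega_2)z$ are supported in $B'$. Therefore

$$
z'=M_Bz+\mathbf 1_{B'}\operatorname{Op}(\sin\omega_2-p)z .
$$

Since $|\widehat z|=4|g||\widehat u|\le4|\widehat u|$, estimate (18) shows that the last term has norm $O(J)$. Pair this identity with $e_\omega(x)=e^{i\omega\cdot x}$ for $\omega\in\Sigma$. This gives

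$$
|\widehat u(\omega)|\lesssim|\langle z',e_\omega\rangle|\lesssim\sigma^{-1/2}\|M_B^*e_\omega\|+J|B|^{1/2}.
$$

Now $\langle Gu,Ge_\omega\rangle=a(\omega)\widehat u(\omega)$ and $\|Ge_\omega\|^2=n^2a(\omega)$. Taking the supremum over $u$ and using $a\lesssim\sigma$, we find

$$
\frac{\|P_BGe_\omega\|^2}{\|Ge_\omega\|^2}\lesssim n^{-2}\big(\|M_B^*e_\omega\|^2+\sigma J^2|B|\big).\tag{21}
$$

*Step 4: averaging over frequencies.* By Parseval's identity, the sum of $\|M_B^*e_\omega\|^2$ over all grid frequencies is $n^2\|M_B\|_F^2$. By (20), its average over $\Sigma$ is therefore $O(\sigma^{-1/2}|B|NJ^{-3})$.

Sum (21) over the blocks, apply Lemma A.1(a) to $y=Ge_\omega$, and average over $\omega\in\Sigma$. The result is

$$
1-\mu\lesssim\nu\big(\sigma^{-1/2}NJ^{-3}+\sigma J^2\big).
$$

Choose $J=\lceil\sigma^{-1/2}(\sigma N)^{1/5}\rceil$. Since $1\le N\le4/\sigma$, the quantity being rounded is at least one, and $J\le3\sigma^{-1/2}$. Both terms in parentheses are then $O((\sigma N)^{2/5})$. ∎

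## References

1. S. S. Bhattacharjee, Parameter-robust subspace correction with multiple semidefinite penalties, arXiv:2608.30265.
2. A. Brandt and O. E. Livne, *Multigrid Techniques: 1984 Guide with Applications to Fluid Dynamics*, revised edition, SIAM, 2011.
3. P. E. Farrell, L. Mitchell and F. Wechsung, An augmented Lagrangian preconditioner for the 3D stationary incompressible Navier–Stokes equations at high Reynolds number, *SIAM J. Sci. Comput.* 41 (2019).
4. P. E. Farrell, L. Mitchell and L. R. Scott, Two conjectures on the Stokes complex in three dimensions on Freudenthal meshes, arXiv:2211.05494.
5. P. A. Fuhrmann, On the corona theorem and its application to spectral problems in Hilbert space, *Trans. Amer. Math. Soc.* 132 (1968).
6. S. Günter, Q. Yu, J. Krüger and K. Lackner, Modelling of heat transport in magnetised plasmas using non-aligned coordinates, *J. Comput. Phys.* 209 (2005).
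7. L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983.
8. O. A. Krzysik, B. S. Southworth and B. Philip, Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers, arXiv:2501.00938.
9. O. A. Krzysik, B. S. Southworth and H. Al Daas, Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids, arXiv:2606.18404.
10. Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov, Robust subspace correction methods for nearly singular systems, *Math. Models Methods Appl. Sci.* 17 (2007).
11. S. P. MacLachlan and C. W. Oosterlee, Local Fourier analysis for multigrid with overlapping smoothers applied to systems of PDEs, *Numer. Linear Algebra Appl.* 18 (2011).
12. G. Mastroianni and V. Totik, Weighted polynomial inequalities with doubling and $A_\infty$ weights, *Constr. Approx.* 16 (2000).
13. F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, *St. Petersburg Math. J.* 5 (1994).
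14. B. Raiţă, Potentials for $\mathcal A$-quasiconvexity, *Calc. Var. Partial Differential Equations* 58 (2019).
15. J.-W. Rhim and B.-J. Yang, Classification of flat bands according to the band-crossing singularity of Bloch wave functions, *Phys. Rev. B* 99 (2019).
16. J. Schöberl, Multigrid methods for a parameter dependent problem in primal variables, *Numer. Math.* 84 (1999).
17. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
18. U. Trottenberg, C. W. Oosterlee and A. Schüller, *Multigrid*, Academic Press, 2001.
19. G. Yu, J. Xu and L. T. Zikatanov, Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids, arXiv:1105.1173.
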